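# Accumulated Resampling Costs in the High-Dimensional Liu–West Filter: Sharp Particle Thresholds for Learning a Gaussian Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Liu–West filter rejuvenates its particles with noise drawn from their own covariance, so the spectral error of each resampling step is fed into the next. We determine the effect of this feedback on accuracy when the filter learns a $d$-dimensional mean in white noise from a standard Gaussian prior. The weights are the true likelihood weights, the shrinkage factor is any fixed number in $[0,1)$, and multinomial or residual resampling is triggered by the effective sample size. As $d\to\infty$ with $N$ proportional to $d^2$, the covariance spectrum and the estimation error converge to the solution of a deterministic transport system. We then let the observation time $s$ tend to infinity in that system. The error vanishes if and only if $\gamma:=\lim N/N_*\ge1$, where $N_*$ is an explicit, scheme-dependent multiple of $d^2$. For $\gamma<1$, only $O(\sqrt N)$ directions keep a variance of the posterior order. For $\gamma>1$, the normalized spectrum tends to the Marchenko–Pastur law of ratio $1/\gamma$ and the error decays with an explicit exponent. In this range the parametric rate $1/s$ holds exactly when $\gamma$ exceeds a second threshold, $\gamma_2\approx4.09$.

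## I. Introduction

Song and Lam [1] computed how one resampling step deforms the spectrum of a high-dimensional particle ensemble whose weights are independent of the particles. They left open the spectral recursion of a full filtering cycle, and whether the deformation affects filtering accuracy.

These questions matter most for filters that reuse the ensemble covariance. The standard example is the kernel-shrinkage filter of Liu and West [2] for static parameters, commonly run with resampling triggered by the effective sample size (ESS) [3]. This paper answers both questions for that filter in the Gaussian mean model.

### A. Finite-sample results

Proposition 1 expresses the current mean and covariance exactly through the sampling errors of earlier stages. Each error is evaluated under a tilt that collects all later likelihood factors. The cost of a resampling step therefore depends on the weights that follow it.

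### B. High-dimensional limit

Suppose that resampling occurs whenever the ESS falls to $e^{-\ell}N$. The filter then resamples of order $d$ times per unit of time, and each cycle has a spectral cost of order $d/N$. The critical scale is thus $N\asymp d^2$, at which the cost of any single step vanishes.

Theorem 4 gives the limit of the whole feedback loop on this scale. The tuning and the resampling scheme enter only through

$$\gamma=\lim\frac N{N_*},\qquad N_*=\frac{\sigma^2}{2\ell}\,d^2, \tag{1}$$

where $\sigma^2$ is the explicit cycle cost of Definition 2.

### C. Consequences

Let $\mathcal E(s)$ be the limit, as $d\to\infty$, of the squared error per coordinate at time $s$. The exact posterior mean has error $1/(1+s)$. Theorems 5–7 give the following behavior as $s\to\infty$.

| Particles | Error $\mathcal E(s)$ | Covariance spectrum |
|---|---|---|
| $\gamma<1$ | bounded away from $0$ | at most a fraction $\sqrt\gamma$ remains of order $1/s$ |
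| $1<\gamma<\gamma_2$ | $s^{-\alpha(\gamma)+o(1)}$ with $0<\alpha(\gamma)<1$ | $\mathrm{MP}(1/\gamma)$ after normalization |
| $\gamma>\gamma_2$ | asymptotic to an explicit multiple of $1/s$ | $\mathrm{MP}(1/\gamma)$ after normalization |

The ESS stays above $e^{-\ell}N$ in all three regimes. For positive shrinkage factors there is a range of $N$ in which the limiting error vanishes under residual resampling but not under multinomial resampling (Corollary 8).

### D. Relation to prior work

The one-step costs are those of [1]. The sequel [4] inverts the one-step distortion and makes no claim about end-to-end accuracy.

A single importance step can require exponentially many particles [5]. Of order $d$ small steps are stable when the moves leave the target invariant [6], which the Liu–West move does not do in general. ESS-triggered regularized filters are studied in [7], and the high-dimensional estimation of one covariance matrix by importance sampling is studied in [8]. We know of no earlier sharp high-dimensional particle threshold for an ESS-triggered kernel-shrinkage filter.

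Formally, the inverse of our limiting covariance is the matrix Kesten diffusion of Gautié, Bouchaud and Le Doussal [9], with a self-consistent forcing term; see also Rider and Valkó [10]. The inverse-Wishart stationary law of that diffusion, and the condition for its existence, are due to them. What is new here is the derivation from the particle system, the cycle cost, the analysis of the feedback, and the results on estimation error.

The proofs adapt three classical devices: backward propagation of sampling errors [11], Gaussianity of typical projections [12], and perturbed test functions [13].

### E. Notation

We write $\tau=d^{-1}\operatorname{tr}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\eta(f)=\int f\,d\eta$. The Marchenko–Pastur law with ratio $c$ and mean one is $\mathrm{MP}(c)$. The fractional part is $\operatorname{frac}$, and $\xi$ without indices is a standard normal variable.

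## II. Filter Model, Assumptions, and Conventions

### A. Observations

The unknown $\theta\in\mathbb R^d$ is observed through $Y_s=s\theta+B_s$, where $B$ is a standard Brownian motion. The prior is $\mathcal N(0,I)$, so the posterior covariance is $I/(1+s)$.

### B. Particles, weights and moves

Set $s_0=0$, $m_0=0$ and $S_0=I$, and draw $\theta_0^1,\dots,\theta_0^N$ independently from the prior. During stage $k$, particle $i$ has normalized weight

$$w^i(s)\propto\exp\big(\theta_k^i\cdot(Y_s-Y_{s_k})-\tfrac12(s-s_k)|\theta_k^i|^2\big).$$

The stage ends at the first time $s_{k+1}$ at which $1/\sum_i(w^i)^2=e^{-\ell}N$. Let $m_{k+1}$ and $S_{k+1}$ be the weighted mean and covariance at that time.

Multinomial resampling draws $N$ parents independently from the weights. Residual resampling takes $\lfloor Nw^i\rfloor$ copies of particle $i$ and draws the remaining parents independently, in proportion to $\operatorname{frac}(Nw^i)$. With $\pi(i)$ the parent of $i$, the new particles are

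$$\theta_{k+1}^i=m_{k+1}+a\big(\theta_k^{\pi(i)}-m_{k+1}\big)+hS_{k+1}^{1/2}\xi_{k+1}^i,\qquad h^2=1-a^2, \tag{2}$$

where the $\xi_{k+1}^i$ are independent standard Gaussian vectors.

### C. Asymptotic assumptions

- **(A1)** The parameters $a\in[0,1)$ and $\ell>0$ are fixed, and resampling is multinomial or residual.
- **(A2)** $|\theta|^2/d\to1$, as for a draw from the prior.
- **(A3)** $N/d^2$ converges to a limit in $(0,\infty)$.

### D. Conventions

Put $\Delta_k=s_{k+1}-s_k$, $n_k=m_{k+1}-m_k$ and $g_k=Y_{s_{k+1}}-Y_{s_k}-\Delta_km_k$. Let $k(s)=\max\{k:s_k\le s\}$.

Let $\eta_k$ be the empirical law of the centered particles $y=\theta_k^i-m_k$. Let $\bar\eta_k$ be its conditional expectation given the past. Under both schemes, $\bar\eta_k$ has mean $0$ and covariance $S_k$.

## III. Finite-Sample Recursion

A *tilt* $(G,A)$, with $A\succeq0$, is the function $T(y)=G\cdot y-\frac12y^\top Ay$. To tilt a law is to multiply it by $e^T$ and renormalize. The likelihood of stage $k$ is the tilt $(g_k,\Delta_kI)$.

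Fix $k$ and set $(G_k,A_k)=(g_k,\Delta_kI)$. For $j=k,\dots,1$ define

$$J_j=a(I+h^2S_jA_j)^{-1},\qquad P_j=h^2(I+h^2S_jA_j)^{-1}S_j, \tag{3}$$

$$A_{j-1}=aA_jJ_j+\Delta_{j-1}I,\qquad G_{j-1}=J_j^\top G_j+aA_jJ_jn_{j-1}+g_{j-1}. \tag{4}$$

Let $\hat y_j$ and $\Sigma_j$ be the mean and covariance of $\eta_j$ under the tilt $(G_j,A_j)$. Let $z_j$ and $Z_j$ be these quantities minus their counterparts for $\bar\eta_j$.

**Proposition 1 (Backward recursion).** *Pathwise, $\hat y_k=n_k$, $\Sigma_k=S_{k+1}$ and $\Sigma_0=Z_0+(I+A_0)^{-1}$. For $1\le j\le k$,*

$$\hat y_j=z_j+J_j(\hat y_{j-1}-n_{j-1})+P_jG_j,\qquad \Sigma_j=Z_j+J_j\Sigma_{j-1}J_j^\top+P_j. \tag{5}$$

## IV. The Cycle Cost and the High-Dimensional Limit

**Definition 2 (Cycle cost).** Let $c_{\rm multi}=1$ and $c_{\rm res}=\mathbb E\operatorname{frac}(e^{\sqrt\ell\,\xi-\ell/2})$. For the scheme $\mathsf s$, put

$$\mathcal V(\ell)=(1-a^4)\sum_{r\ge0}a^{4r}e^{\ell(1+a^2+\dots+a^{2r})},\qquad \sigma^2=\mathcal V(\ell)-(1-c_{\mathsf s})\,a^4\,\mathcal V(a^2\ell). \tag{6}$$

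Define $N_*$ and $\gamma$ by (1), and set $\kappa=2/\gamma$.

The numbers $c_{\mathsf s}$ are the one-step cost factors of [1], evaluated at a log-normal weight law.

**Definition 3 (Limit system).** For $t,x\ge0$, put $b(t)=1/p(t,0)$ and $\mathsf v=b-\kappa x^2p$. The limit system is

$$\begin{aligned}
\partial_tp&=\mathsf v\,\partial_xp-\kappa xp^2,\qquad\qquad \partial_t\psi=\mathsf v\,\partial_x\psi,\\
\partial_t\chi&=\mathsf v\,\partial_x\chi+\frac bx\big[\chi-\chi(t,0)+p(t,0)-p\big],
\end{aligned} \tag{7}$$

with $p=\psi=\chi=1/(1+x)$ at $t=0$. A solution is a $C^1$ triple in which $p(t,x)=\int\lambda(1+x\lambda)^{-1}\mu_t(d\lambda)$ for probability laws $\mu_t$ on $[0,\infty)$. Their second moments and inverse means must be locally bounded in $t$.

The variable $t$ counts stages in units of $d/\ell$. Observation time is $s=\int_0^tb$, and $t(s)$ denotes the inverse function.

**Theorem 4 (Limit of the closed loop).** *Assume (A1)–(A3). The system (7) has a solution, and $p$, $\psi$ and $\chi(\cdot,0)$ are unique. For every $s\ge0$, in probability, the empirical spectral law of $S_{k(s)}$ converges weakly to $\mu_{t(s)}$, and*

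$$\frac{|m_{k(s)}-\theta|^2}{d}\to\mathcal E(s):=\chi(t(s),0),\qquad \frac{m_{k(s)}\cdot\theta}{|\theta|^2}\to\mathcal O(s):=1-\psi(t(s),0).$$

The remaining results describe these limits.

## V. Loss of Directions and the Consistency Transition

**Theorem 5 (First threshold).**

*(i) Let $\gamma<1$, and put $u_\gamma=\sqrt{\gamma(1+\log(1/\gamma))}<1$. For all $s$,*

$$\mathcal O(s)\le u_\gamma,\qquad \mathcal E(s)\ge(1-u_\gamma)^2.$$

*For every $\delta>0$, $\ \limsup_{s\to\infty}\mu_{t(s)}\big((\delta/s,\infty)\big)\le\sqrt\gamma$.*

*(ii) If $\gamma\ge1$, then $\mathcal E(s)\to0$ as $s\to\infty$.*

In (i), the bound on the number of surviving directions is $\sqrt\gamma\,d\sim\sqrt{2\ell N}/\sigma$. It depends on the number of particles and not on the dimension.

## VI. Spectrum and Learning Rate above the Threshold

**Theorem 6 (Long-time spectrum).** *Let $\gamma>1$. As $s\to\infty$, the mean of $\mu_{t(s)}$ is asymptotic to $\frac{\gamma}{\gamma+1}\,s^{-1}$. Rescaled to have mean one, $\mu_{t(s)}$ converges weakly to $\mathrm{MP}(1/\gamma)$.*

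An ensemble of order $d^2$ particles thus has the spectrum of only $\gamma d$ independent samples.

For $\gamma>1$ and $\nu<2$, define

$$I_\gamma(\nu)=\frac2\gamma\int_0^1(1-u)^{1-\nu}\Big(1-\frac u\gamma\Big)^{\nu}du. \tag{8}$$

**Theorem 7 (Error exponent and second threshold).** *Let $\gamma>1$. The equation $I_\gamma(\nu)=1$ has a unique root $\nu(\gamma)$, which lies in $(1,2)$. With $\alpha(\gamma)=\nu(\gamma)\frac{\gamma-1}{\gamma+1}$,*

$$\mathcal E(s)=s^{-\min\{1,\alpha(\gamma)\}+o(1)}\qquad(s\to\infty).$$

*There is a unique $\gamma_2$ with $\alpha(\gamma_2)=1$, and $\alpha(\gamma)>1$ if and only if $\gamma>\gamma_2$. For $1<\gamma\le\gamma_2$, the function $s\mathcal E(s)$ is unbounded. For $\gamma>\gamma_2$, with $\bar I=I_\gamma\big(\frac{\gamma+1}{\gamma-1}\big)$,*

$$s\,\mathcal E(s)\to\frac1{\gamma+1}\Big(\gamma+\frac{2(1+\gamma\bar I)}{3(1-\bar I)}\Big). \tag{9}$$

Evaluating (8) gives $\alpha(2)\approx0.47$, $\alpha(3)\approx0.78$ and $\gamma_2\approx4.09$.

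## VII. Residual Resampling and Tuning

**Corollary 8 (Schemes and schedules).**

*(i) If $a>0$, then $N_*^{\rm res}<N_*^{\rm multi}$. When $\lim N/d^2$ lies in $[N_*^{\rm res}/d^2,\,N_*^{\rm multi}/d^2)$, the error $\mathcal E(s)$ tends to zero under residual resampling. Under multinomial resampling it stays bounded away from zero.*

*(ii) For multinomial resampling, $N_*\ge(e/2)\,d^2$, with equality exactly when $a=0$ and $\ell=1$.*

*(iii) For either scheme and fixed $\ell$, $\ \log(N_*/d^2)\sim\ell/(1-a^2)$ as $a\uparrow1$.*

## VIII. Discussion and Limitations

First, the dimension tends to infinity before time does. Nothing is claimed about $s\to\infty$ at fixed $(d,N)$.

Second, the parameter is static and the model is isotropic and Gaussian. The exact posterior is preserved by the move (2), so the failure in Theorem 5 is caused entirely by Monte Carlo error. Other likelihoods are not treated.

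Third, $a$ and $\ell$ are fixed, and stratified and systematic resampling are not covered.

Fourth, we give no rate of convergence in $d$ and report no simulations. For $a$ near one, $\sigma^2$ is dominated by rare particles, so Corollary 8(iii) should not be read as a prediction for moderate $d$.

## IX. Conclusion

For the Liu–West filter in the Gaussian mean model, resampling costs that vanish individually accumulate and decide whether the parameter is learned. A single explicit constant converts the scheme, the shrinkage and the ESS level into a critical number of particles. In the high-dimensional limit, the ratio of $N$ to that number determines both the spectrum and the error.

---

# Supplementary Material

Section S.1 proves Proposition 1, Sections S.2–S.7 prove Theorem 4, and Sections S.8–S.11 prove the remaining results.

## S.0. Tool Inventory

**Tool S.1 (Hoeffding inequality in Hilbert space [14]).** For $N$ independent centered vectors with $|X_i|\le c$,
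$$\mathbb P\Big(\big|\textstyle\sum X_i\big|\ge t\Big)\le2e^{-t^2/(2Nc^2)}.$$

**Tool S.2 (Matrix Bernstein inequality [15]).** For independent centered symmetric $n\times n$ matrices with $\|X_i\|\le c$,
$$\mathbb P\Big(\big\|\textstyle\sum X_i\big\|\ge t\Big)\le2n\exp\Big(-\dfrac{t^2}{2\|\sum\mathbb EX_i^2\|+2ct/3}\Big).$$

**Tool S.3 (Gaussian concentration [16]).** Let $g$ be a standard Gaussian vector, $f$ a $1$-Lipschitz function and $R$ a symmetric matrix. Then
$$\mathbb P(|f(g)-\mathbb Ef(g)|\ge t)\le2e^{-t^2/2},\qquad \mathbb P\big(|g^\top Rg-\operatorname{tr}R|>2\|R\|_F\sqrt t+2\|R\|t\big)\le2e^{-t}.$$

## S.1. Proof of Proposition 1

Both schemes are unbiased. Hence $\bar\eta_j$ is the law of $y'=ay+hS_j^{1/2}\xi_j$, where $y=y_--n_{j-1}$ and $y_-$ follows $\eta_{j-1}$ tilted by $(g_{j-1},\Delta_{j-1}I)$.

Tilt $y'$ by $(G_j,A_j)$ and complete the square. Given $y$, the vector $y'$ is then Gaussian with mean $J_jy+P_jG_j$ and covariance $P_j$. The law of $y$ acquires the tilt $(J_j^\top G_j,\,aA_jJ_j)$, where $0\preceq aA_jJ_j\preceq a^2A_j$. In terms of $y_-$, the total tilt of $\eta_{j-1}$ is (4). The laws of total expectation and total covariance give (5). $\square$

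## S.2. A Priori Bounds

**Filtrations.** By the strong Markov property, we may construct the filter from independent Brownian motions $B_0,B_1,\dots$ by setting $Y_{s_k+t}-Y_{s_k}=t\theta+B_k(t)$ during stage $k$. Thus
$$g_k=B_k(\Delta_k)+\Delta_k(\theta-m_k).$$

Let $\mathcal F_k$ be generated by the sampling at stages before $k$ and the whole paths $B_0,\dots,B_{k-1}$. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and all the paths $B_l$. Given $\mathcal G_k$, the particles of stage $k$ are independent, with average law $\bar\eta_k$. For residual resampling, list first the offspring whose parents are deterministic.

**Stopping.** Put $\varepsilon_k=(\theta-m_k)/\sqrt d$ and $\delta_k=\ell/\operatorname{tr}S_k$. We cap $\Delta_k$ at $2\delta_k$; Lemma S.7 shows that the cap is not reached.

Fix a horizon $t_{\max}$, a large integer $q$ and a large constant $K$. Let $k_*$ be the smaller of $\lfloor dt_{\max}/\ell\rfloor$ and the first $k$ that violates

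$$\tau(S_k^q)\le K,\qquad\tau(S_k)\ge1/K,\qquad|\varepsilon_k|\le K. \tag{S1}$$

All statements about stage $k$ are made on $\{k<k_*\}$. There $\Delta_k\le\bar t:=2K\ell/d$.

**Orders of magnitude.** Put $\Lambda=d^{1/q}$ and $L=\lceil\log^2d\rceil$. Terms carrying a factor $a^L$ are smaller than any power of $d$ and are absorbed in the errors.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than any power of $d$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\Lambda^cY$ w.o.p., uniformly in the indices. Matrices are measured in operator norm. The exponent $c$ is a numerical constant that never depends on $q$. Constants $C$ may depend on everything except $d$. In particular, $\|S_k\|\prec1$.

**Pointwise bounds.** Let $y$ be a particle of stage $j$, or a parent of one, centered at $m_j$. By (2), (S1) and Tool S.3, $|y|\le C\sqrt d$ w.o.p. For $j\le l\le j+L$, the path $B_l$ is independent of $y$ and $S_j$. Hence, w.o.p. and for all $t\le\bar t$,

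$$|y|\le C\sqrt d,\qquad |B_l(t)\cdot y|\le(\log d)^{2/3},\qquad|B_l(t)|+|S_j^{1/2}B_l(t)|\le C. \tag{S2}$$

Call a tilt at stage $j$ *basic* if
$$G=\sum_{r=0}^La^rB_{j+r}(t_r)+t'(\theta-m_j),\qquad A=t''I,$$
with $t_r\in[0,\bar t]$ and $t',t''\in[0,\bar t/(1-a)]$. This family is $\mathcal G_j$-measurable.

Call a tilt *admissible* if it differs from a basic tilt by $(G',A')$ with $|G'|\prec d^{-1}$ and $\|A'\|\prec d^{-2}$. No measurability is required of $(G',A')$. On the set (S2), every admissible tilt satisfies $e^{|T|}\prec1$.

**Truncation.** Suppose that a bound on $y$, defined by $\mathcal G_j$-measurable data, holds w.o.p. for the particles of stage $j$. By Markov's inequality, its conditional failure probability given $\mathcal G_j$ is w.o.p. smaller than any power of $d$.

All integrands below are products of polynomials and exponentials of admissible tilts. By (S2) and the Gaussian form of (2), they have polynomially bounded conditional moments. Cauchy–Schwarz therefore allows us to restrict them to the set where such bounds hold. We do so without further comment.

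Write $\mathbf y=(1,y)\in\mathbb R^{d+1}$ and $\mathbf D_j(T)=(\eta_j-\bar\eta_j)(e^T\mathbf y\mathbf y^\top)$.

**Lemma S.4.** *Uniformly over admissible tilts, $\|\mathbf D_j(T)\|\prec d^{-1/2}$ and $\|\eta_j(e^T\mathbf y\mathbf y^\top)\|\prec1$. The tilts (4) with $j\ge k-L$ are admissible, and*
$$|n_k|\prec1,\qquad\|S_{k+1}-S_k\|\prec d^{-1/2}.$$

*Proof.* Fix a basic tilt. The summands $e^T\mathbf y\mathbf y^\top/N$ have norm $\prec d/N$. The sum of their conditional second moments has norm $\prec(d/N)\|\bar\eta_j(\mathbf y\mathbf y^\top)\|\prec d^{-1}$. Tool S.2 gives $\|\mathbf D_j(T)\|\prec d^{-1/2}$, with failure probability at most $e^{-\Lambda}$ after truncation.

A parameter grid of mesh $d^{-20}$ has $\exp(O(\log^3d))$ points, and the truncation is the same for all of them. A union bound and the Hölder continuity of Brownian paths cover all basic tilts.

An admissible perturbation multiplies $e^T$ by $1+O_\prec(d^{-1/2})$. Since $\mathbf y\mathbf y^\top\succeq0$, the first two bounds follow for all admissible tilts. The likelihood tilt is basic, so $|n_k|\prec1$.

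In (4), $\|A_j\|\le C/d$ and $\|J_j-aI\|\prec d^{-1}$. Hence

$$A_j=\bar\Delta_jI+O_\prec(d^{-2}),\qquad \bar\Delta_j:=\sum_{l=j}^ka^{2(l-j)}\Delta_l,\qquad G_j=\sum_{l=j}^ka^{l-j}g_l+O_\prec(d^{-1}). \tag{S3}$$

Since $|m_l-m_j|\prec1$, these tilts are admissible. Thus $\|Z_j\|\prec d^{-1/2}$ and $\|\Sigma_j\|\prec1$. Iterating (5), with $S_j=I$ for $j<0$, gives
$$S_{k+1}=h^2\sum_{r=0}^La^{2r}S_{k-r}+O_\prec(d^{-1/2}).$$
Subtracting $a^2$ times the same identity for $S_k$ gives the last claim. $\square$

## S.3. Geometry of the Ensemble and the Resampling Times

Call a quantity *old at stage $j$* if it is $\mathcal G_{\max(j-L,0)}$-measurable.

**Lemma S.5.** *Let $u$ be an old unit vector and $R$ an old symmetric matrix with $\|R\|\le1$. Every particle of stage $j$ and every parent, centered at $m_j$, satisfies*
$$u\cdot y\prec1,\qquad y^\top Ry=\operatorname{tr}(RS_j)+O_\prec(\sqrt d),\qquad(\theta-m_j)\cdot y\prec\sqrt d.$$

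*Proof.* Put $\zeta_l^i=S_l^{1/2}\xi_l^i$. Iterate (2) along the ancestral line $i_0,i_1,\dots$ and use $|n_l|\prec1$. In Euclidean norm,
$$y=h\sum_{r<L}a^r\zeta_{j-r}^{i_r}+O_\prec(1).$$
If $j<L$, the sum ends with $a^j\zeta_0^{i_j}$, without the factor $h$.

Given $\mathcal G_l$, the vector $\zeta_l^i$ has law $\mathcal N(0,S_l)$. For the stages involved and $l'<l$, Tool S.3 gives
$$u\cdot\zeta_l^i\prec1,\qquad(\zeta_l^i)^\top R\zeta_l^i-\operatorname{tr}(RS_l)\prec\sqrt d,\qquad(\zeta_l^i)^\top R\zeta_{l'}^{i'}\prec\sqrt d.$$
These bounds hold for all indices at once, so the selection of ancestors is irrelevant.

The first two claims follow, because $\|S_l-S_j\|\prec d^{-1/2}$ and $h^2\sum_ra^{2r}=1$. Parents are treated in the same way. For the third claim, $\theta-m_j$ is an old vector of norm $O(\sqrt d)$ plus a vector of norm $\prec1$. $\square$

**Lemma S.6 (Fresh projections).** *Let $\mathfrak m$ be a random signed measure with $\||\mathfrak m|(\mathbf y\mathbf y^\top)\|\prec1$, carried by $\{|y|^2=\operatorname{tr}S_j+O_\prec(\sqrt d)\}$. Let $t\le C/d$, and let $G$ have law $\mathcal N(0,tI)$ given $(\mathfrak m,S_j,t)$. For Lipschitz $\Phi:\mathbb R\to\mathbb R$,*
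$$\mathfrak m\big(\Phi(G\cdot y)\big)=\mathfrak m(1)\,\mathbb E_\xi\Phi\big(\sqrt{t\operatorname{tr}S_j}\;\xi\big)+O_\prec\big(\operatorname{Lip}(\Phi)\,d^{-1/2}\big).$$
*For $\Phi=\exp$, the error is $O_\prec(d^{-1/2})$.*

*Proof.* The conditional mean of the left side is $\int\mathbb E_\xi\Phi(\sqrt t\,|y|\xi)\,\mathfrak m(dy)$, which has the stated value. By Cauchy–Schwarz, the left side is Lipschitz in $G$ with constant $\prec\operatorname{Lip}(\Phi)$. Tool S.3 then bounds its fluctuation.

For the exponential, cap the argument at $(\log d)^{3/4}$. The capped function has Lipschitz constant $\prec1$, and the change in $L^1$ is smaller than any power of $d$. $\square$

**Lemma S.7.** *We have $\Delta_j=\delta_j+O_\prec(d^{-3/2})$. At the end of stage $j$,*
$$Nw^i=\exp\big(B_j(\delta_j)\cdot y^i-\ell/2+O_\prec(d^{-1/4})\big).$$

*Proof.* By Lemma S.5, the log-weight at elapsed time $t\le2\delta_j$ equals $B_j(t)\cdot y$, up to a common constant and an error $O_\prec(d^{-1/2})$. Apply Lemma S.6 to $\eta_j$, with $G=B_j(t)$ and $G=2B_j(t)$, on a fine grid of times. Uniformly in $t\le2\delta_j$,
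$$N\sum_i(w^i)^2=e^{t\operatorname{tr}S_j}+O_\prec(d^{-1/2}).$$
This locates $\Delta_j$. Over an interval of length $\prec d^{-3/2}$, the scalar Brownian motion $B_j(t)\cdot y^i$ moves by $\prec d^{-1/4}$. The second claim follows. $\square$

## S.4. Martingale Form of the Increments

For $0\le r\le L$, define the *frozen tilt*
$$\tilde T_{j,r}(y)=\tilde G_{j,r}\cdot y,\qquad\tilde G_{j,r}=\sum_{i=0}^ra^iB_{j+i}(\delta_j).$$
Let $\varrho_{j,r}$, $\tilde y_{j,r}$ and $\tilde\Sigma_{j,r}$ be the relative density, mean and covariance of $\bar\eta_j$ under this tilt. Put

$$\varphi_{j,r}(y)=\varrho_{j,r}(y)\big[(y-\tilde y_{j,r})(y-\tilde y_{j,r})^\top-\tilde\Sigma_{j,r}\big],\qquad\tilde Z_{j,r}=(\eta_j-\bar\eta_j)(\varphi_{j,r}),$$

$$M_j=h^2\sum_{r=0}^La^{2r}\tilde Z_{j,r},\qquad V_k=\sum_{r=0}^La^{2r}\tilde Z_{k-r,r}.$$

The frozen tilts are $\mathcal G_j$-measurable, so $\mathbb E[M_j\mid\mathcal G_j]=0$.

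Fix $k\ge4L$. A superscript $\circ$ denotes the value at stage $k-4L$. In the following definitions, $u$ and $v$ are arbitrary $\mathcal G^\circ$-measurable unit vectors. They are old at every stage $j\ge k-3L$.

- A symmetric matrix $X$ is a *fluctuation* if $\|X\|\prec d^{-1/2}$ and $u^\top Xv\prec d^{-1}$.
- It is *negligible* if $\|X\|\prec d^{-1/2}$, $|Xu|\prec d^{-3/4}$ and $u^\top Xv\prec d^{-5/4}$.
- A vector $w$ is *negligible* if $|w|\prec d^{-1/4}$, and $u\cdot w\prec d^{-3/4}$ whenever $u$ is $\mathcal F^\circ$-measurable.

We write $\simeq$ for equality up to a negligible term.

**Lemma S.8.** *Let $k-3L\le j\le j+r\le k$ with $r\le L$, and start the recursion (4) at stage $j+r$. Then $\tilde Z_{j,r}$ is a fluctuation, $Z_j\simeq\tilde Z_{j,r}$, and $z_j\simeq0$.*

*Proof.* We first treat $\mathbf D_j$, taking $u,v\in\mathbb R^{d+1}$ and $f=(u\cdot\mathbf y)(v\cdot\mathbf y)$. By Lemma S.5, $f\prec1$. Tool S.1 and the grid of Lemma S.4 give, uniformly over basic tilts,

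$$(\eta_j-\bar\eta_j)(e^Tf)\prec d^{-1},\quad|(\eta_j-\bar\eta_j)(e^Tfy)|\prec d^{-1/2},\quad\|(\eta_j-\bar\eta_j)(e^Tfyy^\top)\|_F\prec1. \tag{S4}$$

In particular, $\mathbf D_j(T)$ is a fluctuation.

*Step 1: from admissible to basic.* The perturbation $\varpi=G'\cdot y-\frac12y^\top A'y$ satisfies
$$\varpi\prec d^{-1/2},\qquad(\eta_j+\bar\eta_j)(\varpi^2)\prec d^{-2},\qquad\|A'\|_F\prec d^{-3/2}.$$
Write $e^\varpi=1+\varpi+O(\varpi^2)$. By (S4), the perturbation changes $u^\top\mathbf D_jv$ by $O_\prec(d^{-3/2})$. By Cauchy–Schwarz and Lemma S.4, it changes $\mathbf D_ju$ by $O_\prec(d^{-1})$. The change in $\mathbf D_j$ is therefore negligible.

*Step 2: from basic to frozen.* By (S3) and Lemmas S.4 and S.7, the relevant basic tilt has $t_i=\delta_j+O_\prec(d^{-3/2})$ for $i\le r$, and $t_i=0$ for $i>r$. Add to it the constant $t''\operatorname{tr}S_j/2$, which does not affect the tilted laws.

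Lemma S.5 and the Brownian modulus of continuity then give $e^T-e^{\tilde T_{j,r}}\prec d^{-1/4}$, uniformly over this $\mathcal G_j$-measurable subfamily. Apply Tool S.1 on the grid to this difference, multiplied by $f$ and by $(u\cdot\mathbf y)\mathbf y$. This gives $\mathbf D_j(T)\simeq\mathbf D_j(\tilde T_{j,r})$.

*Step 3: centering.* Let $\bar y$ and $\bar\Sigma$ be the mean and covariance of $\bar\eta_j$ under the actual tilt $T$. Exactly,
$$z_j=\frac{(\eta_j-\bar\eta_j)(e^T(y-\bar y))}{\eta_j(e^T)},\qquad Z_j=\frac{(\eta_j-\bar\eta_j)\big(e^T[(y-\bar y)(y-\bar y)^\top-\bar\Sigma]\big)}{\eta_j(e^T)}-z_jz_j^\top.$$
The quantities $\bar y$, $\bar\Sigma$ and $1/\eta_j(e^T)$ have norm $\prec1$. They differ from $\tilde y_{j,r}$, $\tilde\Sigma_{j,r}$ and $1/\bar\eta_j(e^{\tilde T_{j,r}})$ by $O_\prec(d^{-1/4})$.

Expanding the numerators into blocks of $\mathbf D_j$ gives $|z_j|\prec d^{-1/2}$ and $u\cdot z_j\prec d^{-1}$, together with the claims about $\tilde Z_{j,r}$ and $Z_j$. $\square$

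**Lemma S.9.** *There are $\mathcal G_k$-measurable fluctuations $W_k$ such that $\hat S_k=S_k+W_k$ satisfies*

$$\hat S_{k+1}-\hat S_k\simeq M_k-\delta^\circ(S^\circ)^2,\qquad n_k\simeq S^\circ\big[B_k(\delta^\circ)+\delta^\circ(\theta-m^\circ)\big]. \tag{S5}$$

*Proof. Covariance.* By (5) and (S3),
$$\Sigma_j=Z_j+a^2\Sigma_{j-1}+h^2S_j-\bar\Delta_j\big[a^2h^2(S_j\Sigma_{j-1}+\Sigma_{j-1}S_j)+h^4S_j^2\big]+O_\prec(d^{-2}).$$
A first iteration gives $\Sigma_{k-r}=S^\circ+O_\prec(d^{-1/2}+a^{2(L-r)})$. In a second iteration we may therefore replace the bracket by $h^2(1+a^2)(S^\circ)^2$. Moreover,
$$h^2\bar\Delta_{k-r}=(1-a^{2r+2})\delta^\circ+O_\prec(d^{-3/2}),\qquad(1+a^2)\sum_{r\ge0}a^{2r}(1-a^{2r+2})=h^{-2}.$$
With Lemma S.8, this gives
$$S_{k+1}\simeq h^2\sum_{r=0}^La^{2r}S_{k-r}+V_k-h^{-2}\delta^\circ(S^\circ)^2.$$

The same relation holds with $k$ replaced by any $i\in[k-L-2,k]$, keeping the same stage $\circ$. Subtracting $a^2$ times the relation for $i-1$ from that for $i$ gives

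$$S_{i+1}-S_i\simeq V_i-a^2V_{i-1}-\delta^\circ(S^\circ)^2,\qquad k-L-1\le i\le k. \tag{S6}$$

Set
$$W_k=h^2\sum_{r=1}^L\ \sum_{j=k-r}^{k-1}a^{2r}\tilde Z_{j,r}-a^2V_{k-1}.$$
Then $W_{k+1}-W_k=M_k-(V_k-a^2V_{k-1})$, which proves the first claim.

*Mean.* Put $\tilde g_l=B_l(\delta^\circ)+\delta^\circ(\theta-m^\circ)$. We first show that $S_jg_l\simeq S^\circ\tilde g_l$ for $j,l\in[k-L-1,k]$.

The vector $S^\circ(g_l-\tilde g_l)$ is negligible, by Lemma S.7 and the independence of $B_l$ from $\mathcal F^\circ$. The vector $(S_j-S^\circ)g_l$ has norm $\prec d^{-1/2}$ and differs from $(S_j-S^\circ)B_l(\delta^\circ)$ by $O_\prec(d^{-3/4})$. Finally, $u^\top(S_j-S^\circ)B_l(\delta^\circ)\prec d^{-1}$. Indeed, $S_j-S_l$ is a fluctuation by (S6), and $S_l-S^\circ$ is independent of $B_l$.

Iterating the first identity in (5) now gives
$$\sum_{r=0}^La^rn_{k-r}\simeq h^2\sum_{r=0}^La^rS_{k-r}G_{k-r}\simeq h^2S^\circ\sum_{r=0}^L\sum_{i=0}^ra^{2r-i}\tilde g_{k-i}\simeq S^\circ\sum_{i=0}^La^i\tilde g_{k-i}.$$
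Subtract $a$ times the same relation for $k-1$. $\square$

## S.5. Identification of the Cycle Cost

**Lemma S.10.** *Let the unit vectors $u,v$ and the symmetric matrix $R$ be $\mathcal F^\circ$-measurable, with $\|R\|\le1$. Then*
$$\mathbb E\big[u^\top M_kRM_kv\mid\mathcal G_k\big]=\frac{\sigma^2}N\operatorname{tr}(RS^\circ)\,u^\top S^\circ v+O_\prec(d^{-5/4}).$$

*Proof.* Drop the index $k$ from the frozen quantities, and put
$$\varphi=h^2\sum_ra^{2r}\varphi_r,\qquad\Omega=h^2\sum_ra^{2r}\varrho_r,\qquad f=(u\cdot y)(v\cdot y),\qquad\ell_r=\ell\sum_{i\le r}a^{2i}.$$
Let $\bar\varphi_i=\mathbb E[\varphi(y^i)\mid\mathcal G_k]$. By conditional independence, the left side of the lemma equals

$$\frac1N\bar\eta_k(u^\top\varphi R\varphi v)-\frac1{N^2}\sum_iu^\top\bar\varphi_iR\bar\varphi_iv. \tag{S7}$$

*The first term.* By Lemma S.5, $\varphi(y)u=\Omega(y)(u\cdot y)\,y+O_\prec(1)$. Hence
$$u^\top\varphi R\varphi v=\Omega^2f\operatorname{tr}(RS_k)+O_\prec(\sqrt d).$$

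Given $\mathcal F_k$, the vectors $\tilde G_r$ and $\tilde G_r+\tilde G_{r'}$ are isotropic Gaussian. Apply Lemma S.6 to $\bar\eta_k$ and to $f\bar\eta_k$. Up to errors $O_\prec(d^{-1/2})$,
$$\bar\eta_k(e^{\tilde G_r\cdot y})=e^{\ell_r/2},\qquad\bar\eta_k(\varrho_r\varrho_{r'}f)=e^{\ell_{\min(r,r')}}\,u^\top S_kv.$$
Since $h^4\sum_{r,r'}a^{2r+2r'}e^{\ell_{\min(r,r')}}=\mathcal V(\ell)$, the first term of (S7) contributes $\mathcal V(\ell)$ to $\sigma^2$.

*Offspring with random parents.* Suppose there are $N'>0$ of these. Their common law is at most $(N/N')\bar\eta_k$, so Cauchy–Schwarz gives $|\bar\varphi_iu|^2\prec N/N'$. Their total contribution to (S7) is $\prec1/N$. This settles the multinomial case.

*Offspring with deterministic parents.* Let $y$ be the parent, centered at $m_k$. By Tool S.3,
$$\tilde G_r^\top S_k\tilde G_r=\ell_r+O_\prec(d^{-1/2}),\qquad u^\top S_k\tilde G_r\prec d^{-1/2}.$$
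Gaussian integration over the move therefore gives
$$\bar\varphi_iu=a^2\,\Omega'(y)(u\cdot y)\,y+O_\prec(1),\qquad\Omega'(y)=h^2\sum_ra^{2r}e^{a\tilde G_r\cdot y-a^2\ell_r/2}.$$

Let $\mathfrak m$ give mass $\lfloor Nw^i\rfloor f(y)/N$ to the $i$th centered parent $y$. This measure is $\mathcal F_k$-measurable. By Lemmas S.5 and S.6, the subtracted term in (S7) is
$$N^{-1}a^4\,\mathcal V(a^2\ell)\operatorname{tr}(RS_k)\,\mathfrak m(1)+O_\prec(d^{-3/2}).$$

It remains to show that $\mathfrak m(1)=(1-c_{\rm res})\,u^\top S^\circ v+O_\prec(d^{-1/4})$.

Let $\Phi(z)=\lfloor e^{z-\ell/2}\rfloor$, with the argument capped at $(\log d)^{3/4}$. Let $\iota=\Lambda^cd^{-1/4}$ bound the error in the weight formula of Lemma S.7. Define $\Phi^\pm(z)$ as the average of $\Phi$ over $z\pm[\iota,2\iota]$. At stage $k-1$, the number $\lfloor Nw^i\rfloor$ lies between the values of $\Phi^-$ and $\Phi^+$ at $B_{k-1}(\delta_{k-1})\cdot y^i$.

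Both functions have Lipschitz constant $\prec d^{1/4}$. Their means under $\mathcal N(0,\ell)$ are $1-c_{\rm res}+O_\prec(d^{-1/4})$. For $f'\in\{1,\,u\cdot y,\,v\cdot y,\,f\}$, Lemma S.6 thus gives
$$\eta_{k-1}(\lfloor Nw\rfloor f')=(1-c_{\rm res})\,\eta_{k-1}(f')+O_\prec(d^{-1/4}).$$
By (S4), we may replace $\eta_{k-1}(f')$ by $\bar\eta_{k-1}(f')$. The same argument without the floor gives $u\cdot n_{k-1},\,v\cdot n_{k-1}\prec d^{-1/4}$. Recentering from $m_{k-1}$ to $m_k$ gives the claim. $\square$

## S.6. A Chain Rule and Removal of the Stopping

Call $F(S,\varepsilon)$ *tame* if the following hold at all points satisfying (S1).

1. Its first derivative in a direction $(X,w)$ is a linear combination of forms $u^\top Xv$ and $u\cdot w$.
2. Its second derivative in directions $(X,w)$ and $(X',w')$ is a linear combination of forms $u^\top XRX'v$, $u^\top XRw'$, $u^\top X'Rw$ and $w^\top Rw'$.
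3. Its third derivative, for the norm $\|X\|+|w|$, is $\prec1$ within distance $d^{-1/3}$.

Here $u,v$ are unit vectors and $R$ is symmetric with $\|R\|\le1$. The combinations have polynomially many terms, and the absolute values of their coefficients have sum $\prec1$.

Put $R_x=(I+xS)^{-1}$. For fixed $x\ge0$ and $n\le4$, direct differentiation shows that the following are tame:
$$\tau(SR_x),\qquad\tau(\log(I+xS)),\qquad\theta^\top R_x\varepsilon/\sqrt d,\qquad\varepsilon^\top R_x\varepsilon,\qquad\varepsilon^\top S^n\varepsilon.$$

So is $\tau(S^q)$, with an exponent in $\prec$ that does not depend on $q$. Its first and third derivatives are bounded by Hölder's inequality and (S1). In an eigenbasis $(e_i)$ of $S$, its second derivative is
$$d^{-1}\sum_{i,j}c_{ij}X_{ij}X'_{ij},\qquad c_{ij}=q\sum_{l=0}^{q-2}\lambda_i^l\lambda_j^{q-2-l}.$$
This equals $d^{-1}\sum_i\lambda_i^{q-2}e_i^\top XR^{(i)}X'e_i$, where $R^{(i)}$ is diagonal with entries $2c_{ij}/(\lambda_i^{q-2}+\lambda_j^{q-2})\le2q^2$.

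Let $\mathcal QF$ be obtained from $F_{SS}[X,X]$ by replacing each form $u^\top XRXv$ with $\tau(RS)\,u^\top Sv$. With $b=1/\tau(S)$ and $\kappa_d=\sigma^2d^2/(N\ell)\to\kappa$, put
$$\mathcal AF=-bF_S[S^2]-bF_\varepsilon[S\varepsilon]+\tfrac b2\,\tau(SF_{\varepsilon\varepsilon}S)+\tfrac{\kappa_d}2\,\mathcal QF.$$

**Lemma S.11.** *If $q$ exceeds a numerical constant and $F$ is tame, then in probability*
$$\max_{k\le k_*}\Big|F(S_k,\varepsilon_k)-F(S_0,\varepsilon_0)-\frac\ell d\sum_{j<k}\mathcal AF(S_j,\varepsilon_j)\Big|\to0.$$

*Proof.* Discarding the first $4L$ stages and replacing $S_k$ by $\hat S_k$ changes the expression by $O_\prec(d^{-1/2})$. So does shifting the summation index by $4L$. Put
$$\Xi=(\hat S_{k+1}-\hat S_k,\,-n_k/\sqrt d),\qquad\Xi'=(\hat S_k-S^\circ,\,\varepsilon_k-\varepsilon^\circ).$$
Both have norm $\prec d^{-1/2}$. With derivatives taken at $(S^\circ,\varepsilon^\circ)$, the increment of $F(\hat S_k,\varepsilon_k)$ is
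$$F'[\Xi]+F''[\Xi',\Xi]+\tfrac12F''[\Xi,\Xi]+O_\prec(d^{-3/2}).$$

Insert (S5), and write $w_k=-S^\circ B_k(\delta^\circ)/\sqrt d$. By tameness, the negligible terms contribute $O_\prec(d^{-5/4})$. The other terms are as follows.

- Since $\delta^\circ=b^\circ\ell/d$, the drifts in (S5) give the first two terms of $(\ell/d)\mathcal AF$. Their second-order contribution is $O_\prec(d^{-3/2})$.
- The terms $F_S[M_k]$ and $F''[\Xi',(M_k,0)]$ are martingale differences for $(\mathcal G_k)$.
- The terms $F_\varepsilon[w_k]$ and $F_{\varepsilon\varepsilon}[\varepsilon_k-\varepsilon^\circ,w_k]$ are martingale differences for $(\mathcal F_k)$.
- The mixed terms $u^\top XRw_k$ are $O_\prec(d^{-3/2})$. Indeed, $X=M_k$ and $X=W_k$ are fluctuations and $w_k$ is $\mathcal G^\circ$-measurable, while $X=S_k-S^\circ$ is independent of $B_k$.
- The terms $\frac12F_{\varepsilon\varepsilon}[w_k,w_k]$ and $\frac12F_{SS}[M_k,M_k]$ give the last two terms of $(\ell/d)\mathcal AF$, by Lemma S.10, up to martingale differences and $O_\prec(d^{-5/4})$.

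Each martingale difference is $\prec d^{-1}$ and w.o.p. has polynomially bounded conditional fourth moment. Its conditional variance is therefore $\prec d^{-2}$. Stop when this bound first fails and apply Doob's inequality: the sums over $O(d)$ stages tend to zero.

The remaining errors total $O(\Lambda^cd^{-1/4})$, which tends to zero when $q$ is large. $\square$

**Removal of the stopping.** Put $\beta=1+1/\gamma=1+\kappa/2$. Direct calculation gives

$$\mathcal A\,\tau(S^q)\le\kappa_dq^2\tau(S^q),\qquad\mathcal A\,\tau(\log(I+xS))\ge-1-\frac{\kappa_d}2,\qquad\mathcal A\big(|\varepsilon|^2+\tau(S)\big)=-2b\,\varepsilon^\top S\varepsilon. \tag{S8}$$

Hence the following hold for all $k\le k_*$, with probability tending to one.

- By Gronwall's inequality, $\tau(S_k^q)\le2e^{\kappa q^2t_{\max}}$.
- With $x=e^{\beta t_{\max}+2}$, we have $x\tau(S_k)\ge\tau(\log(I+xS_k))\ge1$.
- $|\varepsilon_k|^2\le3$.

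None of these bounds involves $K$. For large $K$, therefore, $k_*=\lfloor dt_{\max}/\ell\rfloor$ with probability tending to one.

Finally,
$$\mathcal A(\varepsilon^\top S^n\varepsilon)\le b\,\tau(S^{n+2})+\kappa_d\sum_{i=1}^{n-1}i\,\tau(S^{n-i})\,\varepsilon^\top S^i\varepsilon.$$
By induction, $\varepsilon_k^\top S_k^n\varepsilon_k\le C$ for $n\le4$, with probability tending to one.

## S.7. Proof of Theorem 4 (Limit of the closed loop)

**Limit points.** For $k=\lfloor dt/\ell\rfloor$, evaluate at $(S_k,\varepsilon_k)$ the functions
$$p^d=\tau(SR_x),\qquad\psi^d=\theta^\top R_x\varepsilon/\sqrt d,\qquad\chi^d=\varepsilon^\top R_x\varepsilon.$$
The part of $\mathcal A$ that acts on $S$ sends $R_x$ to
$$bxS^2R_x^2+\kappa_dx^2p^d\,SR_x^2=bSR_x+(b-\kappa_dx^2p^d)\,\partial_xR_x.$$
Together with $xSR_x=I-R_x$, this shows that $\mathcal Ap^d$, $\mathcal A\psi^d$ and $\mathcal A\chi^d$ are the right sides of (7), with $\kappa_d$ in place of $\kappa$.

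Choose events of probability tending to one on which the bounds of Section S.6 hold and the errors of Lemma S.11 tend to zero for all rational $x$. On these events, the three functions and their first two $x$-derivatives are bounded. The functions are also asymptotically Lipschitz in $t$.

By the Arzelà–Ascoli theorem and interpolation, any sequence of such outcomes has a subsequence along which the functions and their first $x$-derivatives converge locally uniformly. The limit satisfies the integrated form of (7) with a continuous integrand. By (S1), it is a solution on $[0,t_{\max}]$ in the sense of Definition 3.

**Characteristics.** A characteristic is a solution of $x'=-b+\kappa x^2p$, stopped on reaching $0$. The vector field is Lipschitz in $x$ and is negative at $x=0$. Every point $(t,x)$ can therefore be traced back to time $0$ within $[0,\infty)$.

Put $u=xp\in[0,1)$ and $D=\int_0^xp=\int\log(1+x\lambda)\,\mu_t(d\lambda)$. Integrating the equation for $p$ in $x$ gives $\partial_tD=bp-1-u^2/\gamma$. Write $\mathcal E=\chi(t,0)$, regarded from now on as a function of $t$. Along a characteristic,

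$$p'=-\kappa up,\quad u'=-bp,\quad D'=\frac{u^2}\gamma-1,\quad\psi'=0,\quad(u\chi)'=p(1-b\mathcal E-bp). \tag{S9}$$

Initially, $p=\psi=\chi=e^{-D}=1-u$.

Let $u_0(t)$ be the initial value of $u$ on the characteristic that ends at $(t,0)$. It is strictly increasing in $t$, and $\psi(t,0)=1-u_0(t)$. Along that characteristic,

$$\int_0^tbp\,dr=u_0,\qquad\int_0^tbp\,\mathcal E\,dr=u_0(1-u_0)+\int_0^tp(1-bp)\,dr. \tag{S10}$$

**Uniqueness.** Let $p$ and $\tilde p$ belong to two solutions. Along the characteristics of $p$,
$$(p-\tilde p)'=(b-\tilde b)\,\partial_x\tilde p-\kappa\big[x^2\partial_x\tilde p+x(p+\tilde p)\big](p-\tilde p).$$
The bracket and $\partial_x\tilde p$ are bounded, and $|b-\tilde b|\le C\sup_x|p-\tilde p|$. Gronwall's inequality gives $p=\tilde p$, and then $\psi$ is determined by (S9).

The kernel $bp$ in (S10) is locally Lipschitz in $t$ and equals $1$ at $r=t$. Taking difference quotients in $t$ gives $|\mathcal E-\tilde{\mathcal E}|(t)\le C\int_0^t|\mathcal E-\tilde{\mathcal E}|$. Hence $\mathcal E=\tilde{\mathcal E}$.

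**Conclusion.** Thus $p^d$, $\psi^d$ and $\chi^d(\cdot,0)$ converge locally uniformly in probability. The function $p(t,\cdot)$ determines $\mu_t$. By Lemma S.7, $s_{\lfloor dt/\ell\rfloor}\to\int_0^tb$, locally uniformly.

At $x=0$, equation (7) and Jensen's inequality give $b'\ge b$. So

$$b\text{ is increasing},\qquad b\ge e^t,\qquad b\ge1+s. \tag{S11}$$

The time change is therefore a bijection of $[0,\infty)$, and the theorem follows. $\square$

We record two further facts. By (S8), $\mathcal E+1/b$ is nonincreasing. By Cauchy–Schwarz, $\mathcal E\ge\psi(t,0)^2$.

## S.8. Proof of Theorem 5 (First threshold)

**Part (i): the error.** By Jensen's inequality, $D\le\log(1+x/b)$. Hence $bp/u=b/x\le1/(e^D-1)$. Define
$$H=\log(1-e^{-D})+\frac{u^2}{2\gamma}-\log u,\qquad H_*=\frac{1-\log\gamma}2.$$
By (S9), as long as $u\ge\sqrt\gamma$,
$$H'=\Big(\frac{u^2}\gamma-1\Big)\Big(\frac1{e^D-1}-\frac{bp}u\Big)\ge0.$$

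At $u=\sqrt\gamma$ we have $H<H_*$. So a characteristic that satisfies $u>\sqrt\gamma$ and $H\ge H_*$ at some time never reaches $u=\sqrt\gamma$, and never reaches $x=0$.

Initially $H=u^2/(2\gamma)$, so this applies to the characteristic starting at $u=u_\gamma$. Characteristics do not cross, and therefore $u_0(t)\le u_\gamma$ for all $t$. The bounds on $\mathcal O=u_0$ and $\mathcal E\ge(1-u_0)^2$ follow.

**Part (i): the spectrum.** Consider the characteristic starting at $u=\lim_{t\to\infty}u_0(t)$. It never reaches $0$, and along it $u$ decreases to a limit $u_\infty$. Since $D\ge0$, (S9) gives $u_\infty\ge\sqrt\gamma$.

Suppose that $u_\infty>\sqrt\gamma$. Then $D\to\infty$, so at some time $H>H_*$ and $u>\sqrt\gamma$. By continuity, the same holds for the characteristic starting at $u_0(t)$ when $t$ is large. That characteristic reaches $0$, a contradiction. Hence $u_\infty=\sqrt\gamma$.

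Consequently $\int_0^\infty b/x=-\int_0^\infty u'/u<\infty$. Since $b$ is increasing and $x'\le\kappa x$, this forces $b/x\to0$. By (S11), $s/x\to0$. Therefore
$$\mu_t\big((\delta/s,\infty)\big)\le u\Big(1+\frac s{\delta x}\Big)\to\sqrt\gamma.$$

**Part (ii).** If $\gamma\ge1$, every characteristic satisfies $D'\le u(0)^2-1<0$. Since $D\ge0$, it must reach $0$ in finite time. Thus $u_0(t)\to1$.

For $r\le t$ we have $\mathcal E(t)\le\mathcal E(r)+1/b(r)$. Hence (S10) gives
$$u_0\,\mathcal E(t)\le u_0(1-u_0)+2\int_0^tp\,dr.$$
By (S9) and (S11), $p\le\min(1-u_0,e^{-r})$ along the characteristic. The right side therefore tends to zero. $\square$

## S.9. Proof of Theorem 6 (Long-time spectrum)

Put $\omega=1-1/\gamma=\beta-\kappa>0$ and $\hat b(t)=e^{-\beta t}b(t)$. Let $U(r)$ be the value of $u$ at time $t-r$ on the characteristic through $(t,x)$. By (S9),

$$U'(r)=U'(0)\,\frac{\hat b(t-r)}{\hat b(t)}\exp\Big(-\int_0^r(\beta-\kappa U)\Big),\qquad U'(t)=1-U(t), \tag{S12}$$

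with $U'(0)=b(t)p(t,x)\le1$.

First take $x=0$, so that $U(0)=0$ and $U'(0)=1$. Integrating the equations for $p$ and $D$ in (S9) gives

$$\hat b(t)=\exp\Big(-\frac1\gamma\int_0^t(1-U)^2\Big)\le1. \tag{S13}$$

Let $U_*$ solve $U_*'=(1-U_*)(1-U_*/\gamma)$ with $U_*(0)=0$. Then $U_*(\infty)=1$, and $U_*$ satisfies the first equation of (S12) with the ratio replaced by $1$. By Gronwall's inequality, a ratio that is everywhere at least $1$ gives $U\ge U_*$. A ratio that is everywhere at most $1$ gives $U\le U_*$.

**Step 1: uniform bounds.** Suppose that $\hat b(t)=\min_{[0,t]}\hat b$. Then $U\ge U_*$, and
$$1-U_*(t)\ge U'(t)\ge\frac{U_*'(t)}{\hat b(t)}\ge\frac{\omega\,(1-U_*(t))}{\hat b(t)}.$$
Hence $\omega\le\hat b\le1$ at all times. By (S12), for every $(t,x)$,

$$U'(r)+1-U(r)\le Ce^{-\omega r}. \tag{S14}$$

**Step 2: convergence of $\hat b$.** Take $t_n\to\infty$ with $\hat b(t_n)\to\limsup\hat b$. Along a subsequence, the ratios in (S12) converge weak-$*$ to some $\phi\le1$, and $U$ converges locally uniformly. The limit satisfies
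$$U'=\phi\exp\Big(-\int_0^r(\beta-\kappa U)\Big),$$
and $U(\infty)=1$ by (S14).

By comparison, $U'\le\phi\,U_*'$. Both $U'$ and $U_*'$ integrate to one, so $\phi=1$ almost everywhere and $U=U_*$. By (S13) and (S14),
$$\limsup\hat b=\exp\Big(-\frac1\gamma\int_0^\infty(1-U_*)^2\Big).$$

The same argument with reversed inequalities gives the same value for $\liminf\hat b$. So $\hat b$ converges to a positive limit, $U\to U_*$ as $t\to\infty$, and $s/b\to1/\beta$. This proves the claim about the mean.

**Step 3: the law.** Now take $x=zb(t)$ with $z>0$ fixed. Then
$$U(0)=\int\frac{zb\lambda}{1+zb\lambda}\,\mu_t(d\lambda),\qquad U'(0)=U(0)/z.$$
Every limit point of $U$ as $t\to\infty$ solves $U''=-(\beta-\kappa U)U'$. Hence $U'-(1-U)(1-U/\gamma)$ is constant, and the constant is zero by (S14).

Thus $U(0)$ converges to the unique root in $(0,1)$ of $u=z(1-u)(1-u/\gamma)$. This is the Marchenko–Pastur equation for $\int z\lambda(1+z\lambda)^{-1}\,\mathrm{MP}(1/\gamma)(d\lambda)$. The rescaled laws have mean one and so are tight. Weak convergence follows. $\square$

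## S.10. Proof of Theorem 7 (Error exponent and second threshold)

**Step 1: a renewal equation.** Define $\Gamma$ by

$$\Gamma'=\kappa\Gamma+1-b\mathcal E,\qquad\Gamma(0)=1. \tag{S15}$$

By (S9), along every characteristic,
$$(p\Gamma-u\chi)'=\kappa(1-u)p\Gamma+bp^2.$$
Integrate along the characteristic ending at $(t,0)$ and multiply by $b(t)$. With $E(r)=\exp(\kappa\int_0^rU)$ and $\mathcal K_t=\kappa(1-U)E$, this gives
$$\Gamma(t)=E(t)(1-U(t))+\int_0^tU'E\,dr+\int_0^t\mathcal K_t(r)\,\Gamma(t-r)\,dr.$$
Integrating by parts,

$$\Gamma(t)=1+\int_0^t\mathcal K_t(r)\big[\Gamma(t-r)+U(r)\big]\,dr. \tag{S16}$$

The kernel is positive, so $\Gamma\ge1$. By Section S.9, $\mathcal K_t(r)\le Ce^{(\beta-2\omega)r}$. Moreover, $\mathcal K_t$ converges pointwise to the kernel $\mathcal K_*$ built from $U_*$.

**Step 2: the transform of the kernel.** We have $U_*'=e^{-\beta r}E_*$ and $e^{\omega r}=(1-U_*/\gamma)/(1-U_*)$. The substitution $u=U_*(r)$ gives
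$$\int_0^\infty e^{-(\beta-\nu\omega)r}\,\mathcal K_*(r)\,dr=I_\gamma(\nu).$$

The function $I_\gamma$ is strictly increasing and tends to infinity as $\nu\uparrow2$. Also $I_\gamma(1)=1-\omega^2<1$. It therefore takes the value $1$ at a unique point $\nu(\gamma)\in(1,2)$. Put
$$g_0=\beta-\nu(\gamma)\,\omega=\beta(1-\alpha(\gamma)),\qquad\text{so that}\qquad\beta-2\omega<g_0<\kappa.$$

**Step 3: growth of $\Gamma$.** Let $g>\max(g_0,0)$. By dominated convergence, $\int_0^te^{-gr}\mathcal K_t\,dr$ tends to a limit below $1$. Then (S16) shows that $e^{-gt}\Gamma(t)$ is bounded.

Let $0<g<g_0$. Choose $r_0$ with $\int_0^{r_0}e^{-gr}\mathcal K_*\,dr>1$. For large $t$, (S16) shows that $e^{-gt}\Gamma(t)$ strictly exceeds its minimum over $[t-r_0,t]$. It is therefore bounded away from zero.

Together with $\Gamma\ge1$, these bounds give $t^{-1}\log\Gamma(t)\to\max(g_0,0)$.

**Step 4: the exponent.** The function $\bar{\mathcal E}=\mathcal E+1/b$ is nonincreasing, and $b\bar{\mathcal E}=2+\kappa\Gamma-\Gamma'$. Integrating over $[t-1,t]$ gives
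$$\bar{\mathcal E}(t)\le e^{(\max(g_0,0)-\beta+o(1))t}.$$

For the lower bound when $g_0>0$, fix $\delta>0$. By (S15) and $g_0<\kappa$,
$$\bar{\mathcal E}(t)\int_t^{(1+\delta)t}e^{-\kappa r}b\,dr\ \ge\ e^{-\kappa t}\Gamma(t)-e^{-\kappa(1+\delta)t}\Gamma((1+\delta)t)=e^{(g_0-\kappa+o(1))t}.$$
The integral is at most $Ce^{\omega(1+\delta)t}$. Letting $\delta\downarrow0$ gives $\bar{\mathcal E}(t)=e^{(g_0-\beta+o(1))t}$. This dominates $1/b$, so $\mathcal E$ has the same exponent.

When $g_0\le0$, use the bound $\mathcal E\ge1/(1+s)$. To obtain it, apply Theorem 4 conditionally on a prior draw of $\theta$. Given the data and the filter's randomness, $\theta-m_{k(s)}$ is Gaussian with covariance $I/(1+s)$.

Since $\log s\sim\beta t$, the exponent is $\min\{1,\alpha(\gamma)\}$ in every case.

**Step 5: the case $g_0=0$.** Here $\int\mathcal K_*=1$. Fatou's lemma in (S16) gives $\liminf\Gamma\ge1+\liminf\Gamma$, so $\Gamma\to\infty$. Since $e^{-\kappa t}\Gamma\to0$, (S15) gives
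$$\Gamma(t)=\int_t^\infty e^{-\kappa(r-t)}(b\mathcal E-1)\,dr.$$
Hence $b\mathcal E$ is unbounded, and so is $s\mathcal E$.

**Step 6: the case $g_0<0$.** Put $\nu_*=\beta/\omega=(\gamma+1)/(\gamma-1)$. Then $\int\mathcal K_*=I_\gamma(\nu_*)=\bar I<1$, so $\Gamma$ is bounded. Taking upper and lower limits in (S16) gives $\Gamma\to\Gamma_\infty=\bar J/(1-\bar I)$, where
$$\bar J=1+\int_0^\infty U_*\mathcal K_*\,dr=\int_0^\infty U_*'E_*\,dr=\int_0^1(1-u)^{1-\nu_*}(1-u/\gamma)^{1+\nu_*}\,du.$$

Integrating the identity
$$\frac{d}{du}\Big[(1-u)^{2-\nu_*}(1-u/\gamma)^{1+\nu_*}\Big]=-(1-u)^{1-\nu_*}(1-u/\gamma)^{\nu_*}\big[3(1-u/\gamma)-2\big]$$
over $[0,1]$ gives $3\bar J=1+\gamma\bar I$.

For every $\delta>0$, we have $\int_t^{t+\delta}b\bar{\mathcal E}\to\delta(2+\kappa\Gamma_\infty)$. Since $\bar{\mathcal E}$ is monotone and $\hat b$ converges, letting $\delta\downarrow0$ gives $b\mathcal E\to1+\kappa\Gamma_\infty$. With $s/b\to1/\beta$, this is (9).

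**Step 7: the threshold.** For $\gamma\le3$, we have $\nu_*\ge2>\nu(\gamma)$, so $\alpha<1$. For $\gamma>3$, the sign of $\alpha-1$ is that of $1-I_\gamma(\nu_*)$, and
$$I_\gamma(\nu_*)=\frac2\gamma\int_0^1(1-u)\exp\Big[\frac{2-\omega}\omega\log\Big(1+\frac{\omega u}{1-u}\Big)\Big]du.$$
The exponent decreases in $\omega$, and $\omega$ increases with $\gamma$. So $I_\gamma(\nu_*)$ decreases strictly and continuously on $(3,\infty)$, from $\infty$ to $0$. It equals $1$ at a unique point $\gamma_2$. $\square$

## S.11. Proof of Corollary 8 (Schemes and schedules)

Since $0<c_{\rm res}<1$, part (i) follows from (6) and Theorem 5.

The number $\mathcal V(\ell)$ is the average of $e^{\ell_r}$ under the weights $(1-a^4)a^{4r}$. It is thus at least $e^\ell$, with equality only for $a=0$. Part (ii) follows because $e^\ell/\ell\ge e$, with equality only at $\ell=1$.

For part (iii), we have $c_{\mathsf s}\mathcal V(\ell)\le\sigma^2\le\mathcal V(\ell)\le e^{\ell/h^2}$. Fix $\delta\in(0,1)$. The indices with $a^{2r}\le\delta$ carry total weight at least $a^4\delta^2$, and they satisfy $\ell_r\ge(1-\delta)\ell/h^2$. Let $a\uparrow1$ and then $\delta\downarrow0$. $\square$
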